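\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MMD}{\mathbb{D}_k}
\newcommand{\pred}{\bP_n^{\mathrm{pred}}}
\newcommand{\predhat}{\hat{\bP}_n^{\mathrm{pred}}}
\newcommand{\Cnew}{C_{n,M,\alpha}}
\newcommand{\Cold}{C^{\mathrm{old}}_{n,M,\alpha}}
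\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\Dir}{Dir}

\title{Tolerance Levels under Model Misspecification:\\ A Short Proof for Robust Bayesian Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Optimisation (DRO) bounds the true risk of a decision whenever its ambiguity set contains the data-generating process (DGP). For Robust Bayesian Ambiguity Sets, Dellaporta, O'Hara and Damoulas showed that this happens with high probability once the radius exceeds the misspecification error by a term of order $n^{-1/2}$. Their proof passes through the empirical measure, imports two bounds in expectation and then applies McDiarmid's inequality. We replace all of these steps by one short induction over the observations, which needs only Hoeffding's lemma for a bounded real variable. The argument rests on the independence of the posterior weights from the data, and uses no correlations between the weights. It gives the same theorem with a smaller constant, and it covers the exact Dirichlet Process posterior and its finite approximation at once.
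\end{abstract}

\section{Introduction}\label{sec:intro}

A decision-maker who does not know the data-generating process (DGP) can guard against it by minimising the worst expected cost over a ball of distributions. This is the approach of \emph{Distributionally Robust Optimisation (DRO)}, and its protection depends on the radius, or \emph{tolerance level}, of the ball. For balls in the Maximum Mean Discrepancy (MMD) around the empirical measure \citep{staib2019,zhu2021}, a radius of order $n^{-1/2}$ captures the DGP in any dimension, and explicit allowances for contamination and distribution shift are available \citep{dellaporta2026}.

When a possibly misspecified parametric model is at hand, \citet{dellaporta2025} centre the ball at a posterior predictive obtained from Bayesian Nonparametric Learning (NPL) \citep{lyddon2018,fong2019,dellaporta2022}. They call the result a Robust Bayesian Ambiguity Set (RoBAS). Their main theorem (Theorem 3.6 there) says that, with high probability, this centre is as close to the DGP as the best member of the model, up to an error of order $n^{-1/2}$.

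The work in that theorem lies in bounding the average distance from a posterior draw to the DGP. The existing proof, which is the only one we know, splits this distance at the empirical measure. It bounds the two pieces in expectation by Lemmas 6 and 11 of \citet{dellaporta2022}, the second of which is a computation with the joint moments of the Dirichlet weights. A separate application of the inequality of \citet{mcdiarmid1989} then turns the bound in expectation into one in probability. The related analysis of \citet{fazeliasl2024} also passes through the empirical measure.

We observe that the split is what makes the joint moments necessary. If the observations are centred at the DGP, they are orthogonal on average \emph{whatever the weights are}. We can therefore reveal them one at a time, and follow a single quantity which starts at an explicit constant, ends at the distance of interest, and never increases on average. This controls the mean and the deviation together, so neither imported lemma nor McDiarmid's inequality is needed. The complete proof is Appendix~\ref{app:main}.

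The ingredients have precedents. The quantity we follow is a posterior average of the square-root potential used for online linear games by \citet{abernethy2008}, and \citet{rakhlin2017} showed how online learning arguments yield tail bounds for norms. The exponential induction is that of \citet{hoeffding1963} and \citet{azuma1967}, which also underlies McDiarmid's inequality. From \citet{dellaporta2025} we keep the bound on the effect of changing one observation, and the reduction from the predictive to a posterior draw, which combines convexity with the usual minimum distance argument \citep{briol2019,cherief2022}. Our contribution is the direct route to the theorem that these ingredients allow.

\section{Background}\label{sec:background}

Write $\cP(\Xi)$ for the Borel probability measures on $\Xi\subseteq\bR^D$. The observations $\xi_{1:n}$ are independent with common law $\bP^\star\in\cP(\Xi)$, and the model $\{\bP_\theta:\theta\in\Theta\}\subseteq\cP(\Xi)$ need not contain $\bP^\star$. A decision $x$ has cost $f_x(\xi)$.

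\subsection{Maximum Mean Discrepancy}

Let $k$ be a bounded, measurable, positive definite kernel on $\Xi$, with Reproducing Kernel Hilbert Space $\cH_k$, norm $\|\cdot\|_k$ and feature map $\phi(\xi):=k(\xi,\cdot)$. Each $\bP\in\cP(\Xi)$ has a mean embedding $\mu_\bP:=\bE_{\xi\sim\bP}[\phi(\xi)]$, and the MMD is the pseudometric \citep{gretton2012}
\begin{equation}\label{eq:mmd}
\MMD(\bP,\bQ):=\|\mu_\bP-\mu_\bQ\|_k=\sup_{\|g\|_k\le1}\big|\bE_\bP[g]-\bE_\bQ[g]\big|.
\end{equation}

\subsection{Robust NPL Posterior}

NPL places a Dirichlet Process prior $\DP(\alpha,\bF)$ on the DGP. Throughout, $N:=n+\alpha$. The posterior is the Dirichlet Process with concentration $N$ and centre $(\alpha\bF+\sum_i\delta_{\xi_i})/N$. In computations one fixes $\tau\ge1$ and uses the approximate draw
\begin{equation}\label{eq:approx}
\bQ=\sum_{i=1}^n w_i\delta_{\xi_i}+\sum_{j=1}^\tau\tilde w_j\delta_{\tilde\xi_j},\qquad
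(w_{1:n},\tilde w_{1:\tau})\sim\Dir\Big(1,\dots,1,\frac\alpha\tau,\dots,\frac\alpha\tau\Big),\quad
\tilde\xi_{1:\tau}\overset{\text{iid}}{\sim}\bF,
\end{equation}
where the weights, the pseudo-observations and the data are independent. We allow $\alpha=0$, in which case every $\tilde w_j$ is zero.

Let $\theta_k(\bQ)$ minimise $\MMD(\bQ,\bP_\theta)$ over $\theta\in\Theta$. The posterior predictive is the average of $\bP_{\theta_k(\bQ)}$ over the draw $\bQ$, with the data held fixed. We denote it by $\pred$ for the exact posterior and by $\predhat$ for \eqref{eq:approx}. The corresponding RoBAS of radius $\epsilon$ is
\[
\mathcal{B}^k_\epsilon(\predhat):=\{\bP\in\cP(\Xi):\MMD(\bP,\predhat)\le\epsilon\}.
\]

\subsection{The Existing Guarantee}\label{sec:existing}

Put $a:=\alpha(\alpha+1)$ and $A:=N(N+1)$. For $|k|\le M$, the proof of \citet[Theorem 3.6]{dellaporta2025} shows that, with probability at least $1-\delta$, the distance $\MMD(\bP^\star,\predhat)$ exceeds $\inf_\theta\MMD(\bP_\theta,\bP^\star)$ by at most
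\begin{equation}\label{eq:old}
\Cold:=2\sqrt M\left(\frac1{\sqrt n}+\sqrt{\frac{2(n-1)+a}{A}}+\sqrt{\frac aA}+\frac{\sqrt{2n\log(1/\delta)}}{N}\right).
\end{equation}
We have corrected one misprint. Their Lemmas A.3 and A.4 contain $2M(n-1)+a$, whereas rescaling the imported bound, which assumes a kernel bounded by one, gives $M(2(n-1)+a)$. The printed constant is at least $\Cold$ when $M\le1$ or $\alpha=0$. Section~\ref{sec:twopoint} shows that for every $M>1$ the guarantee can fail without the correction.

\section{Robust Bayesian Ambiguity Sets via Random Reweighting}\label{sec:main}

We first isolate the property of the posterior that we use, and then state the guarantees. All proofs are collected in Appendix~\ref{app:proofs}, and two variants of the argument appear in Appendix~\ref{app:alt}.

\subsection{Posterior Draws as Reweighted Samples}\label{sec:reweight}

A \emph{random reweighting} of the data is a probability measure
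\begin{equation}\label{eq:reweight}
\bQ=w_0\bG+\sum_{i=1}^n w_i\delta_{\xi_i},
\end{equation}
where $w=(w_0,\dots,w_n)$ is a random probability vector, $\bG$ is a random probability measure, and $\omega:=(w,\bG)$ is independent of $\xi_{1:n}$. We write $\bE_\omega$ for the average over $\omega$ with the data held fixed.

The draw \eqref{eq:approx} has this form, with $w_0\bG=\sum_j\tilde w_j\delta_{\tilde\xi_j}$. So does an exact posterior draw, with $\bG\sim\DP(\alpha,\bF)$ independent of $w$; this standard representation follows, on each finite partition of $\Xi$, from the additivity of independent Gamma variables. If $\alpha=0$, then $w_0=0$ and $\bG$ is immaterial. In both cases $w\sim\Dir(\alpha,1,\dots,1)$, and the Beta marginals give
\begin{equation}\label{eq:moments}
\bE_\omega[w_0^2]=\frac aA,\qquad \bE_\omega[w_i]=\frac1N,\qquad \bE_\omega[w_i^2]=\frac2A\qquad(1\le i\le n).
\end{equation}
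We use nothing else about the posterior.

\subsection{Tolerance Level Guarantees}

\begin{assumption}\label{ass:min}
The minimiser $\theta_k(\bQ)$ exists, and is chosen so that $\bQ\mapsto\bP_{\theta_k(\bQ)}$ is measurable.
\end{assumption}

\begin{assumption}\label{ass:kernel}
There is $M\in(0,\infty)$ with $|k(\xi,\xi')|\le M$ for all $\xi,\xi'\in\Xi$.
\end{assumption}

Assumption~\ref{ass:min} says only that the predictive is defined. \citet{dellaporta2025} impose a condition on sublevel sets for this purpose, and we need no such condition otherwise. Assumption~\ref{ass:kernel} is the same as theirs. It gives $\|\phi(\xi)\|_k\le\sqrt M$ and $\|\mu_\bP\|_k\le\sqrt M$ for all $\xi$ and $\bP$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:min} and \ref{ass:kernel} hold, and let $n\ge1$, $\alpha\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the data,
\begin{equation}\label{eq:main}
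\MMD(\bP^\star,\predhat)\le\inf_{\theta\in\Theta}\MMD(\bP_\theta,\bP^\star)+\Cnew,
\end{equation}
where
\[
\Cnew:=2\sqrt M\left(\sqrt{\frac{2n+4\alpha(\alpha+1)}{(n+\alpha)(n+\alpha+1)}}+\frac{\sqrt{2n\log(1/\delta)}}{n+\alpha}\right).
\]
The same statement holds for $\pred$.
\end{theorem}

The shorter proof loses nothing for any value of the parameters.

\begin{proposition}\label{prop:compare}
For all $n$, $M$, $\alpha$ and $\delta$ as above, $\Cnew\le\Cold$.
\end{proposition}

\begin{remark}
The constant does not depend on $\tau$, $\bF$, the model or the dimension. For fixed $M$, $\alpha$ and $\delta$,
\[
\Cnew\sim2\sqrt{M/n}\,\Big(\sqrt2+\sqrt{2\log(1/\delta)}\Big)\qquad(n\to\infty),
\]
whereas $\Cold$ has $1+\sqrt2$ in place of the first $\sqrt2$. The extra $1$ is the cost of splitting at the empirical measure.
\end{remark}

The two consequences drawn by \citet[Corollaries 3.8 and 3.9]{dellaporta2025} follow with the new constant.

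\begin{corollary}\label{cor:risk}
In the setting of Theorem~\ref{thm:main}, let $\epsilon\ge\inf_\theta\MMD(\bP_\theta,\bP^\star)+\Cnew$. With probability at least $1-\delta$, every decision $x$ for which the expectations are defined satisfies
\[
\bE_{\xi\sim\bP^\star}[f_x(\xi)]\le\sup_{\bP\in\mathcal{B}^k_\epsilon(\predhat)}\bE_{\xi\sim\bP}[f_x(\xi)].
\]
\end{corollary}

\begin{corollary}[Huber contamination]\label{cor:huber}
In the setting of Theorem~\ref{thm:main}, let $\bP^\star=(1-\eta)\bP_{\theta_0}+\eta\bP'$ with $\theta_0\in\Theta$, $\bP'\in\cP(\Xi)$ and $\eta\in[0,1]$. With probability at least $1-\delta$,
\[
\MMD(\bP_{\theta_0},\predhat)\le4\eta\sqrt M+\Cnew.
\]
\end{corollary}

The earlier contamination bound is $4\eta$ plus twice the earlier constant. Its term $4\eta$ comes from \citet[Lemma 3.3]{cherief2022}, where $M=1$.

\section{Examples}\label{sec:examples}

\subsection{Size of the Tolerance Level}

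Table~\ref{tab:constants} evaluates the two constants. Its first two rows use the values of $n$ and $\alpha$ from the Newsvendor and Portfolio experiments of \citet{dellaporta2025}. In each row the constant falls by about one fifth.

\begin{table}[ht]
\centering
\caption{The two constants for $M=1$ and $\delta=0.05$.}\label{tab:constants}
\medskip
\begin{tabular}{rrcc}
\toprule
$n$ & $\alpha$ & $\Cold$ & $\Cnew$\\
\midrule
20 & 0 & 2.14 & 1.71\\
100 & 0 & 0.97 & 0.77\\
100 & 10 & 1.15 & 0.90\\
1000 & 0 & 0.31 & 0.24\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Two-Point Problem}\label{sec:twopoint}

Take $\Xi=\{-1,1\}$, $k(\xi,\xi')=M\xi\xi'$ and $\bP_\theta=(1-\theta)\delta_{-1}+\theta\delta_1$ for $\theta\in[0,1]$, so that $\MMD(\bP_\theta,\bP_{\theta'})=2\sqrt M|\theta-\theta'|$. Fix $t\in(0,1/2)$ and let
\[
\Theta=\{0,t\},\qquad\bP^\star=\bP_0,\qquad\bF=\delta_1,\qquad\alpha=n/3.
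\]
The model is well specified, every observation equals $-1$, and $\bQ=\bP_{w_0}$. Hence $\theta_k(\bQ)=t$ whenever $w_0>t/2$. As $n\to\infty$ we have $\bE_\omega[w_0]=1/4$ and $\bE_\omega[w_0^2]\to1/16$, so $w_0\to1/4>t/2$ in probability. For fixed $\delta$ it follows that
\[
\MMD(\bP^\star,\predhat)\to2t\sqrt M,\qquad \Cnew\to\sqrt M.
\]
The first quantity is not random, and $t$ can be arbitrarily close to $1/2$. Thus Theorem~\ref{thm:main}, as a statement for all $n$ and $\alpha$, becomes false if $\Cnew$ is multiplied by any fixed factor below one. The misprinted constant of Section~\ref{sec:existing} tends here to $(1+\sqrt M)/2$, which is too small when $M>1$ and $t$ is close to $1/2$.

\section{Conclusion}

The tolerance level guarantee for RoBAS follows from one induction over the observations, once these are centred at the DGP. The Dirichlet Process enters only through three marginal moments, so the proof applies equally to other weights that are independent of the data. It does not address weights, priors or kernels tuned on the same data. As in the original theorem, the radius also includes the misspecification error, which the decision-maker must bound by other means.

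\newpage
\appendix
\begin{center}
{\LARGE\textbf{Supplementary Material}}
\end{center}
Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}. Appendix~\ref{app:alt} records two variants, on which nothing else depends.

\section{Proofs of Theoretical Results}\label{app:proofs}

The only concentration result we quote is Hoeffding's lemma \citep{hoeffding1963}: if a real random variable $Y$ takes values in an interval of length $\ell$, then
\begin{equation}\label{eq:hoeffding}
\bE[e^{\lambda Y}]\le\exp\big(\lambda\bE[Y]+\lambda^2\ell^2/8\big)\qquad\text{for all }\lambda>0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:kernel} hold and let $\bQ$ be a random reweighting \eqref{eq:reweight}, with
\[
\sigma^2:=\bE_\omega\Big[4w_0^2+\sum_{i=1}^nw_i^2\Big],\qquad v:=\sum_{i=1}^n(\bE_\omega[w_i])^2>0.
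\]
With probability at least $1-\delta$ over the data, $\bE_\omega[\MMD(\bQ,\bP^\star)]\le\sqrt M\big(\sigma+\sqrt{2v\log(1/\delta)}\big)$.
\end{lemma}

\begin{proof}
Set $S_0:=w_0(\mu_\bG-\mu_{\bP^\star})$ and $S_i:=S_{i-1}+w_i(\phi(\xi_i)-\mu_{\bP^\star})$, so that $S_n=\mu_\bQ-\mu_{\bP^\star}$. For $0\le i\le n$ define
\[
\Phi_i:=\bE_\omega\sqrt{\|S_i\|_k^2+M\textstyle\sum_{j>i}w_j^2},
\]
which is a function of $\xi_{1:i}$ alone. Then $\Phi_n=\bE_\omega[\MMD(\bQ,\bP^\star)]$. Since $\|S_0\|_k\le2\sqrt Mw_0$, Jensen's inequality gives $\Phi_0\le\sqrt M\sigma$.

Fix $i\ge1$ and $\xi_{1:i-1}$, and let $\bE_i$ denote the average over $\xi_i$. The vector $\phi(\xi_i)-\mu_{\bP^\star}$ has mean zero, so for every $\omega$,
\begin{equation}\label{eq:step}
\bE_i\|S_i\|_k^2=\|S_{i-1}\|_k^2+w_i^2\big(\bE_i\|\phi(\xi_i)\|_k^2-\|\mu_{\bP^\star}\|_k^2\big)\le\|S_{i-1}\|_k^2+Mw_i^2.
\end{equation}
As $\omega$ is independent of the data, we may exchange $\bE_i$ and $\bE_\omega$. Concavity of the square root then gives $\bE_i[\Phi_i]\le\Phi_{i-1}$.

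Changing $\xi_i$ moves $S_i$ by at most $2\sqrt Mw_i$, and $s\mapsto(\|s\|_k^2+c)^{1/2}$ is $1$-Lipschitz for $c\ge0$. So, as $\xi_i$ varies, $\Phi_i$ stays in an interval of length $2\sqrt M\,\bE_\omega[w_i]$. By \eqref{eq:hoeffding}, for $\lambda>0$,
\[
\bE_i[e^{\lambda\Phi_i}]\le\exp\big(\lambda\Phi_{i-1}+\lambda^2M(\bE_\omega[w_i])^2/2\big).
\]
Applying this for $i=n,\dots,1$ yields $\bE[e^{\lambda(\Phi_n-\Phi_0)}]\le e^{\lambda^2Mv/2}$. Markov's inequality with $\lambda=t/(Mv)$ gives $\Pr(\Phi_n>\Phi_0+t)\le e^{-t^2/(2Mv)}$, which equals $\delta$ for $t=\sqrt{2Mv\log(1/\delta)}$.
\end{proof}

It remains to pass from the draw to the predictive.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $\theta\in\Theta$, the triangle inequality and the minimality of $\theta_k(\bQ)$ give
\[
\MMD(\bP^\star,\bP_{\theta_k(\bQ)})\le\MMD(\bP^\star,\bQ)+\MMD(\bQ,\bP_\theta)\le2\,\MMD(\bQ,\bP^\star)+\MMD(\bP_\theta,\bP^\star).
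\]
Take the infimum over $\theta$ and average over $\omega$. The norm of an average is at most the average of the norms, so
\begin{equation}\label{eq:oracle}
\MMD\big(\bP^\star,\bE_\omega[\bP_{\theta_k(\bQ)}]\big)\le\inf_{\theta\in\Theta}\MMD(\bP_\theta,\bP^\star)+2\,\bE_\omega[\MMD(\bQ,\bP^\star)].
\end{equation}
For both the approximate and the exact posterior, \eqref{eq:moments} gives $\sigma^2=(2n+4a)/A$ and $v=n/N^2$. By Lemma~\ref{lem:key}, the last term of \eqref{eq:oracle} is therefore at most $\Cnew$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
The terms containing $\delta$ agree. After multiplying the others by $\sqrt A/(2\sqrt M)$, the claim reads
\[
\sqrt{2n+4a}\le\sqrt{A/n}+\sqrt{2(n-1)+a}+\sqrt a.
\]
We have $A/n\ge n+1\ge2$, and the product of the last two roots is at least $a$. Hence the square of the right-hand side is at least $2+(2(n-1)+a)+a+2a=2n+4a$.
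\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:risk} and~\ref{cor:huber}}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
On the event \eqref{eq:main}, $\bP^\star$ belongs to the set over which the supremum is taken.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:huber}]
By \eqref{eq:mmd}, $\MMD(\bP_{\theta_0},\bP^\star)=\eta\|\mu_{\bP_{\theta_0}}-\mu_{\bP'}\|_k\le2\eta\sqrt M$. On the event \eqref{eq:main}, the triangle inequality gives $\MMD(\bP_{\theta_0},\predhat)\le2\,\MMD(\bP_{\theta_0},\bP^\star)+\Cnew$.
\end{proof}

\section{Alternative Formulations}\label{app:alt}

\paragraph{Quoting McDiarmid's inequality.}
The split at the empirical measure is also unnecessary for a reader who prefers to quote the inequality of \citet{mcdiarmid1989}. It states that $\Pr(h>\bE[h]+t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$, whenever $h$ is a function of independent variables which changes by at most $c_i$ when the $i$th variable is changed. Take $h=\bE_\omega\|S_n\|_k$ and $c_i=2\sqrt M\,\bE_\omega[w_i]$. Averaging \eqref{eq:step} and summing over $i$ gives $\bE\,\bE_\omega\|S_n\|_k^2\le M\sigma^2$. Hence $\bE[h]\le\sqrt M\sigma$, and Lemma~\ref{lem:key} follows with the same constant.

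\paragraph{Finitely many posterior draws.}
In practice the predictive is replaced by $B^{-1}\sum_{b=1}^B\bP_{\theta_k(\bQ^{(b)})}$, where the draws are built from $\omega^{(1)},\dots,\omega^{(B)}$, generated independently of the data. Since Lemma~\ref{lem:key} allows any law of $\omega$ with $v>0$, we may condition on these values and let $\omega$ be uniform among them. By \eqref{eq:oracle}, this finite average satisfies \eqref{eq:main} with probability at least $1-\delta$, with $\Cnew$ replaced by $2\sqrt M\big(\hat\sigma+\sqrt{2\hat v\log(1/\delta)}\big)$, where
\[
\hat\sigma^2:=\frac1B\sum_{b=1}^B\Big(4\big(w_0^{(b)}\big)^2+\sum_{i=1}^n\big(w_i^{(b)}\big)^2\Big),\qquad
\hat v:=\sum_{i=1}^n\Big(\frac1B\sum_{b=1}^Bw_i^{(b)}\Big)^2.
\]
Both quantities can be computed from the sampled weights.

\end{document}
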